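# HOW MANY DETERMINISTIC PROGRAMS DOES IT TAKE TO IMPROVE ON THE FAT SOLUTION?

Claude

*Autonomous unpublished manuscript*

Mangasarian and Rosen enclosed the value of a stochastic convex program between the values of two deterministic programs, the mean-value problem and the 'fat' problem. We ask how many deterministic programs are needed, in the worst case, to locate the wait-and-see value within a fraction $\delta$ of that interval. Suppose that the $m$ right-hand sides are bounded, independent and identically distributed, and satisfy a mild logarithmic moment condition. For deterministic methods that see only optimal values and multipliers, the answer is $\exp[mR(\delta)+o(m)]$, where $R(\delta)$ is the minimum of the larger of two mutual informations.

The same theorem covers the Edmundson–Madansky bound. For uniform demands and large $m$, its $2^m$ programs can be replaced by fewer than $1.5^m$ at the loss of any fixed fraction $\delta$ of the interval. For small $\delta$, no deterministic method of this kind can manage with $1.4^m$. If the right-hand sides may be drawn at random, the bound being always valid and its quality measured in the mean, the best base tends to $2/\sqrt e$ as $\delta\to0$. We also find the exact exponential cost of deterministic integration of bounded convex functions on the cube.

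---

THE SUBJECT of this paper† is the cost of guaranteed bounds for the two-stage problem

$$\text{Minimize}_x\ E\min_y[\varphi(x)+\psi(y)],\qquad\text{subject to } g(x)+h(y)\ge b. \tag{1}$$

Here $\varphi$ and $\psi$ are convex, the components of $g$ and $h$ are concave, and $b$ is a random $m$-vector lying in a box $b_{\min}\le b\le b_{\max}$. There may be further convex constraints that do not involve $b$. One may think of $b$ as the demands for $m$ products, of $x$ as advance production, and of $y$ as emergency supply. Put

$$\gamma(b,x)=\inf_y\{\varphi(x)+\psi(y)\mid g(x)+h(y)\ge b\},\qquad \alpha(b)=\inf_x\gamma(b,x).$$

We consider problems for which $\alpha$ is finite on the box. To evaluate $\alpha$ once is to solve one deterministic program.

† Vector inequalities are componentwise, and logarithms are natural. $E[X;A]$ is the expectation of $X$ times the indicator of $A$. Mutual information is written $I(\cdot\,;\cdot)$ and relative entropy $D(\cdot\|\cdot)$.

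MANGASARIAN AND ROSEN [10] showed that $\alpha$ is convex and nondecreasing, and that

$$\alpha(Eb)\le E\alpha(b)\le \min_xE\gamma(b,x)\le\alpha(b_{\max}). \tag{2}$$

The second term is the wait-and-see value and the last is the fat solution. Thus two programs give an interval of length

$$\Delta=\alpha(b_{\max})-\alpha(Eb).$$

For independent demands they also extended the Edmundson–Madansky bound [8] to this problem. It states that $E\alpha(b)\le E\alpha(c)$, where $c$ is the random vertex of the box with independent components and mean $Eb$. This bound takes $2^m$ programs.

We ask what can be obtained from other numbers of programs. Let the *benchmark* $c$ be either $b$ itself or this random vertex. We call $U$ a bound of *tolerance* $\delta$ if

$$E\alpha(b)\le U\le E\alpha(c)+\delta\Delta. \tag{3}$$

For $c=b$, this places the wait-and-see value in an interval of length $\delta\Delta$. For the random vertex, it says that $U$ is nearly as good as the Edmundson–Madansky bound.

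A *method* knows the distributions and learns about the problem only by choosing right-hand sides anywhere in $\mathbb R^m$. Each choice may depend on the earlier answers. An answer consists of the value of $\alpha$ and, if one exists, some subgradient, that is, a vector of Kuhn–Tucker multipliers. We consider the least number of programs with which tolerance $\delta$ can be achieved for every problem by

- a fixed formula $U=\sum w_i\alpha(b_i)$ with probability weights $w_i$, denoted $N_{\rm fix}$;
- any deterministic method, denoted $N_{\rm det}$;
- a randomized method for which the left inequality of (3) *always* holds and the right one holds for the mean of $U$, denoted $N_{\rm ran}$.

Theorem 1 gives the exact exponential growth rate of all three numbers for independent, identically distributed demands and every $0<\delta<1$. We count only programs. The weights of our formulas depend on the distribution alone, and the work of computing them is not counted.

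Upper bounds that use only $m+1$ programs were given by BIRGE AND WETS [1] and GASSMANN AND ZIEMBA [5], among others. They need not be as good as the Edmundson–Madansky bound; see the recent survey [9]. The rates of PAGÈS AND WILBERTZ [11] for discrete upper approximations concern fixed $m$ and a growing number of points.

The closest results we know concern the integration of convex functions $f:[0,1]^n\to[0,1]$ with error $\varepsilon$. KATSCHER, NOVAK AND PETRAS [7] showed that $\lceil(Cn/\varepsilon)^{n/2}\rceil$ function values suffice. HINRICHS, NOVAK AND WOŹNIAKOWSKI [6] showed that at least a constant times $1.1^n/(n+1)$ are needed when $\varepsilon$ is small. We close this gap on the exponential scale. For each $0<\varepsilon<1/2$ the $n$th root of the required number converges to a finite limit greater than 1. We identify this limit and show that it is asymptotic to $\sqrt{2e/(\pi\varepsilon)}$ as $\varepsilon\to0$.

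Several ingredients come from elsewhere. Our construction uses the random covering argument of WYNER [14], in the form given by CUFF [2]. A maximum of two informations also occurs in the source coding theorem of SALDI, LINDER AND YÜKSEL [13], under a distortion constraint. ERCAN [4] has recently found rate-distortion formulas for the least support of sign distributions that lie below a product distribution in convex order, which is a one-sided requirement. The constant $2/\sqrt e$ is the threshold of DYER, FÜREDI AND McDIARMID [3] for random vertices to span most of the volume of a cube.

The next section defines the rates and proves three lemmas. The main theorem and two corollaries follow, and the last section works out the case of uniform demands.

## THREE BASIC LEMMAS

It is convenient to work with the slacks $S=b_{\max}-b$ and $T=b_{\max}-c$, and to allow dependence within groups of $d$ rows. We assume the following throughout.

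**(A)** The pair $(b,c)$ consists of $n$ independent, identically distributed blocks of $d$ rows each, so that $m=nd$. The distribution and the box of a block do not depend on $n$. Both vectors lie in the box, and $E[c\mid b]=b$. Every component of $S$ satisfies $ES_j>0$ and $E[\,|\log S_j|\,;S_j>0]<\infty$.

The last condition holds, for example, for finite distributions and for components with bounded densities.

Let $\mu$ and $\nu$ be the distributions of one block of $S$ and of $T$. For $0\le\delta<1$ write $\kappa=1/(1-\delta)$. Call a triple $(\sigma,\zeta,\tau)$ of random $d$-vectors *$\delta$-admissible* if $\sigma$ has distribution $\mu$, $\tau$ has distribution $\nu$, and

$$E[\tau\mid\zeta]=\zeta,\qquad E[\zeta\mid\sigma]\le\kappa\sigma. \tag{4}$$

Taking infima over such triples, define

$$R(\delta)=\inf\max\{I(\sigma;\zeta),\,I(\zeta;\tau)\},\qquad R_1(\delta)=\inf I(\sigma;\zeta). \tag{5}$$

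We use standard facts about information [12]. These are the data processing, Pinsker and Fano inequalities, the convexity and weak lower semicontinuity of relative entropy, and the inequality $D(P\|\mu^n)\ge\sum_jD(P_j\|\mu)$ for a distribution $P$ with marginals $P_j$.

**LEMMA 1.** *(a) Consider a sequence of uniformly bounded triples that satisfy (4) with parameters $\delta_k\to\delta<1$, and whose first and third marginals converge weakly to $\mu$ and $\nu$. A subsequence converges weakly to a $\delta$-admissible triple. Each of the two informations of the limit is at most its lower limit along the subsequence.*

*(b) The infima in (5) are attained. The functions $R$ and $R_1$ are nonincreasing, are finite and continuous on $(0,1)$, and tend to $R(0)$ and $R_1(0)$ as $\delta\to0$.*

*(c) $R(\delta)\ge R_1(\delta)>0$, unless $\sigma\ge(1-\delta)E\sigma$ almost surely.*

*Proof.* Conditions (4) say that $E[(\tau-\zeta)f(\zeta)]=0$ and $E[(\kappa\sigma-\zeta)f(\sigma)]\ge0$ for all continuous $f\ge0$. They therefore pass to weak limits. Compactness and lower semicontinuity now give (a).

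Monotonicity in (b) is clear. Attainment and the limits at zero follow from (a).

For finiteness, let $\delta>0$ and take $(\sigma,\tau)$ with $E[\tau\mid\sigma]=\sigma$. Obtain $W$ by rounding each positive component of $\sigma$ up to an integral power of $\kappa$. Then $\zeta=E[\tau\mid W]\le W\le\kappa\sigma$, so the triple is admissible. Both informations are at most the entropy of $W$. This is finite by (A), because an integer variable with finite absolute mean has finite entropy.

A mixture of admissible triples is admissible for the corresponding average of their values of $\kappa$. Mutual information is convex when one marginal is fixed. Hence $R$ and $R_1$ are finite convex functions of $\kappa>1$, and so are continuous.

Finally, if $R_1(\delta)=0$, some admissible $\zeta$ is independent of $\sigma$. Then $E\sigma=E\zeta\le\kappa\sigma$, which proves (c). ∎

The next lemma constructs the bounds.

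**LEMMA 2.** *Let $(\sigma,\zeta,\tau)$ be $\delta$-admissible, let $I(\sigma;\zeta)<r$, and let $N=\lceil m^6e^{nr}\rceil$. There is a random formula with probability weights,*

$$U=w_0\alpha(b_{\max})+\sum_{i=1}^Nw_i\alpha(b_i), \tag{6}$$

*with the $b_i$ in the convex hull of the support of $c$, that has the following property. For every finite convex nondecreasing $\alpha$ on the box, $U\ge E\alpha(b)$ always, and the mean of $U$ has tolerance $\delta+o(1)$.*

*If also $I(\zeta;\tau)<r$, a single realization has tolerance $\delta+o(1)$ for all such $\alpha$. The terms $o(1)$, taken as $n\to\infty$, do not depend on $\alpha$.*

*Proof.* The saving $u(s)=\alpha(b_{\max})-\alpha(b_{\max}-s)$ is concave and nondecreasing, with $u(0)=0$ and $u(ES)=\Delta$. Choose $\rho\ge1$, independent of $n$, with $b_{\max}-b_{\min}\le\rho ES$. Since $u(s)\le\rho u(s/\rho)$, and by Jensen's inequality,

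$$0\le u\le\rho\Delta,\qquad Eu(T)\le\Delta. \tag{7}$$

Let $(S,Z,T)$ consist of $n$ independent copies of the triple. Let $p(s,z)$ be the density of $(S,Z)$ with respect to the product of its marginals. Put $M=e^{nr}$. Let $\tilde p=p$ where both $p\le M$ and $z\le m^2s$, and let $\tilde p=0$ elsewhere.

The law of large numbers gives $P\{p(S,Z)\le M\}\to1$. Markov's inequality and (4) give $P\{Z_j>m^2S_j\}\le\kappa/m^2$ for each row $j$. Hence the integral of $\tilde p$ under the product of the marginals tends to 1.

Draw $z_1,\dots,z_N$ independently from the distribution of $Z$, and set $b_i=b_{\max}-z_i$. Write $E^*$ for expectation over this sample; under $E$ the sample is held fixed. Put

$$\theta(s)=\frac1N\sum_i\tilde p(s,z_i),\qquad v(s)=\frac1N\sum_i\tilde p(s,z_i)z_i .$$

For almost every $s$, the variable $\theta(s)$ has mean at most 1 and variance at most $M/N\le m^{-6}$. Likewise $v_j(s)$ has mean at most $\kappa s_j$ and variance at most $\kappa s_j^2m^{-4}$. Let

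$$G=\{s\mid \theta(s)\le\kappa+1/m,\ \ v(s)\le(\kappa+1/m)s\}.$$

By Chebyshev's inequality, the probability that $s\notin G$ is at most $m^{-4}+\kappa/m$.

Define $\lambda_i(s)=\tilde p(s,z_i)/[N(\kappa+1/m)]$ on $G$, and $\lambda_i(s)=0$ off $G$. Then $\sum\lambda_i(s)\le1$ and $\sum\lambda_i(s)z_i\le s$, so

$$u(s)\ge\sum_i\lambda_i(s)u(z_i).$$

With $w_i=E\lambda_i(S)$ and $w_0=1-\sum_{i\ge1}w_i$, we obtain $U\ge E\alpha(b)$ for every sample.

We turn to the tolerance. Since $Ep(S,z_i)=1$, we have $w_i\le(1-\delta)/N$ for $i\ge1$. Thus $X=1-\delta-\sum_{i\ge1}w_i$ is nonnegative. We know that $E^*E\theta(S)\to1$ and $E^*E\theta(S)^2\le2$. Schwarz's inequality gives $E^*E[\theta(S);S\notin G]\to0$, and therefore $E^*X\to0$. Writing $\bar u=N^{-1}\sum u(z_i)$, we get from (7)

$$U\le\alpha(b_{\max})-(1-\delta)\bar u+\rho\Delta X. \tag{8}$$

Now $E^*\bar u=Eu(Z)\ge Eu(T)$ by (4) and Jensen's inequality. Since $E\alpha(c)=\alpha(b_{\max})-Eu(T)$, relations (7) and (8) prove the first assertion.

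Suppose also that $I(\zeta;\tau)<r$. Let $q(t,z)$ be the density of $(T,Z)$ with respect to the product of its marginals. Let $\tilde q=q$ where $q\le M$, and $\tilde q=0$ elsewhere. By (4) and Jensen's inequality, $u(z_i)\ge E[q(T,z_i)u(T)]$. Consequently

$$\bar u\ge Eu(T)-\rho\Delta X',\qquad X'=E\Big|1-\frac1N\sum_i\tilde q(T,z_i)\Big|.$$

As before, the integral of $\tilde q$ tends to 1, and the sample average has mean at most 1 and variance at most $m^{-6}$. Hence $E^*X'\to0$. Choose a sample for which $X+X'$ is at most its mean. This choice does not involve $\alpha$, and (8) gives the second assertion. ∎

For the lower bounds we need only linear programs with no first stage. Let $u=\min_k\ell_k$, where the $\ell_k$ are finitely many affine functions with nonnegative coefficients and constant terms, one of them being the constant 1. The *test problem* of $u$ is

$$\min\{y_0\mid y_0+\ell_k(y)\ge0\text{ for all }k,\ \ y\ge0,\ \ b_{\max}-y\ge b\}.$$

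Its value is $-u(b_{\max}-b)$ for $b\le b_{\max}$, and it is infeasible otherwise. Since $\Delta\le1$, tolerance $\delta$ implies

$$-Eu(S)\le U\le-Eu(T)+\delta. \tag{9}$$

As in [6], we shall exhibit two problems that a method cannot tell apart. Here they are obtained by linear programming duality.

**LEMMA 3.** *Suppose that a deterministic method uses $N\ge1$ programs and satisfies (9) on every test problem. Let $0<\eta<1$ and $M=N/\eta$. Then there are finitely many numbers $a_k\ge0$ and functions $0\le p_k,q_k\le M$, with $Ep_k(S)=Eq_k(T)=1$, such that $\sum a_k\ge1-\delta-3\eta$ and, almost surely,*

$$\sum_ka_kp_k(S)\le1,\qquad\sum_ka_kp_k(S)z_k\le S,\qquad\sum_ka_kq_k(T)\le1, \tag{10}$$

*where $z_k=E[q_k(T)T]$. For a randomized method the same holds without the bound $q_k\le M$.*

*Proof.* Round $S$ down and $T$ up to a fine grid containing the origin. This gives vectors $S^-$ and $T^+$ with finitely many values. If $s\ge\lambda s'\ge0$ with $0\le\lambda\le1$, every test function satisfies $u(s)\ge u(s')-(1-\lambda)$. By bounded convergence the grid can therefore be chosen so that, for all test functions,

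$$Eu(S)\le Eu(S^-)+\eta/2,\qquad Eu(T)\ge Eu(T^+)-\eta/2. \tag{11}$$

Call a set $A$ of values of $S^-$, or a set $B$ of values of $T^+$, *large* if its probability is at least $1/M$. For each pair $k=(A,B)$ of large sets let

$$p_k=1_A/P(A),\qquad q_k=1_B/P(B),\qquad z_B=E[T^+\mid B].$$

Maximize $\sum a_k$ over $a_k\ge0$, subject to (10) with $S^-,T^+,z_B$ in place of $S,T,z_k$. This linear program is feasible and bounded. Its feasible points satisfy (10) itself, since $z_k\le z_B$ and $S^-\le S$. It remains to bound its value $V$ from below.

The dual solution consists of an affine function $\ell_s$ with nonnegative coefficients for each value $s$ of $S^-$, and a number $\lambda(t)\ge0$ for each value $t$ of $T^+$. Let $\ell_A$ be the conditional mean of $\ell_s$ over $A$. Duality says that

$$V=E\ell_{S^-}(S^-)+E\lambda(T^+),\qquad \ell_A(z_B)+E[\lambda\mid B]\ge1$$

for all large $A$ and $B$. Define $u_0=\min\{1,\min_{A\text{ large}}\ell_A\}$. Then

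$$u_0(z_B)+E[\lambda\mid B]\ge1\quad\text{for all large }B. \tag{12}$$

Run the method on the test problem of $u_0$. Infeasible right-hand sides receive the same answer in every test problem, so we ignore them. Let the others be $b_{\max}-s^i$. Answer with the subgradient given by a piece $\ell^i$ of $u_0$ that is active at $s^i$. Put

$$A_i=\{s\mid\ell_s(s^i)<u_0(s^i)\},\qquad B_i=\{t\mid\ell^i(t)+\lambda(t)<1\}.$$

The set $A_i$ is not large, for otherwise $\ell_{A_i}(s^i)<u_0(s^i)$. The set $B_i$ is not large, for otherwise averaging over it and using $u_0\le\ell^i$ would contradict (12). Hence $\bigcup A_i$ and $\bigcup B_i$ each have probability at most $\eta$.

Now define

$$u^-=\min\Big\{u_0,\ \min_{s\notin\bigcup A_i}\ell_s\Big\},\qquad u^+=\min\{1,\ \min_i\ell^i\}.$$

We have $u^-\le u_0\le u^+\le\ell^i$, with equality throughout at $s^i$. The answers given are thus correct for both $u^-$ and $u^+$, so the same output $U$ must satisfy (9) for both. It follows that $\delta\ge Eu^+(T)-Eu^-(S)$. On the other hand,

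$$Eu^-(S^-)\le E\ell_{S^-}(S^-)+\eta,\qquad Eu^+(T^+)\ge1-E\lambda(T^+)-\eta .$$

Together with (11), these give $V\ge1-\delta-3\eta$.

For a randomized method, declare every $B$ of positive probability large. Then (12) gives $u_0(T^+)\ge1-\lambda(T^+)$. Fix an outcome of the random choices for which $U\le-Eu_0(T)+\delta$ on the test problem of $u_0$. For this outcome $U$ is still a valid upper bound for the test problem of $u^-$. The argument then goes through with $u^+=u_0$. ∎

## THE NUMBER OF DETERMINISTIC PROGRAMS

We can now prove the main result.

**THEOREM 1.** *Under assumption (A), for every $0<\delta<1$,*

$$\lim_{n\to\infty}\frac{\log N_{\rm fix}}n=\lim_{n\to\infty}\frac{\log N_{\rm det}}n=R(\delta),\qquad\lim_{n\to\infty}\frac{\log N_{\rm ran}}n=R_1(\delta).$$

*The rates are attained by formulas of the form (6). They cannot be lowered even by methods that are only required to satisfy (9) on test problems.*

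*Proof.* For the upper bounds, apply Lemma 2 with any $\delta'<\delta$. Then let $\delta'\to\delta$ and use Lemma 1(b).

For the lower bounds, take for each $n$ a method that uses $N=N(n)$ programs. Fix $\eta>0$ with $\delta'=\delta+4\eta<1$, and apply Lemma 3. Let

$$\theta(s)=\sum_k a_kp_k(s),\qquad C=\{s\mid\theta(s)\ge1-\delta'\},\qquad \omega=E[\theta(S);S\in C].$$

Since $1-\delta-3\eta\le E\theta(S)=\sum a_k\le1$, we have $\omega\ge\eta$.

Give $(\tilde S,K,\tilde T)$ the joint distribution

$$\omega^{-1}1_C(s)\,a_kp_k(s)q_k(t)\,\mu^n(ds)\,\nu^n(dt).$$

By (10), the densities of $\tilde S$ and $\tilde T$ with respect to $\mu^n$ and $\nu^n$ are at most $1/\eta$, and

$$E[\tilde T\mid K]=z_K,\qquad(1-\delta')E[z_K\mid\tilde S]\le\tilde S. \tag{13}$$

Put $e_k=E[p_k(S);S\in C]$, so that $P\{K=k\}=a_ke_k/\omega$. Given $K=k$, the density of $\tilde S$ is at most $M/e_k$. By concavity of the logarithm,

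$$E\,D(P_{\tilde S\mid K}\|\mu^n)\le E\log(M/e_K)\le\log(M/\eta).$$

In the deterministic case we also have $D(P_{\tilde T\mid K}\|\nu^n)\le\log M$.

Choose a block $J$ uniformly and independently of everything else. Let $\sigma,\zeta,\tau$ be the $J$th blocks of $\tilde S,z_K,\tilde T$. By (13) they satisfy (4) with parameter $\delta'$. The relative entropies of $\sigma$ and $\tau$ with respect to $\mu$ and $\nu$ are at most $n^{-1}\log(1/\eta)$, so their distributions converge to $\mu$ and $\nu$. Moreover,

$$I(\sigma;\zeta)\le E\,D(P_{\sigma\mid K,J}\|\mu)\le\frac1nE\,D(P_{\tilde S\mid K}\|\mu^n)\le\frac1n\log\frac N{\eta^2}.$$

In the deterministic case the same bound holds for $I(\zeta;\tau)$.

Apply Lemma 1(a) along a subsequence that attains $\liminf n^{-1}\log N$. This lower limit is then at least $R(\delta')$ in the deterministic case, and at least $R_1(\delta')$ in the randomized case. Let $\eta\to0$. ∎

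The two informations play different parts. The first is the cost of having enough points to dominate almost every demand, which makes the bound valid. The second is the cost of making those points representative for all problems at once. A random sample is representative in the mean, so a randomized method pays only the first.

If some demand comes arbitrarily close to its upper limit with positive probability, Lemma 1(c) shows that both rates are positive for every $\delta<1$. Removing any fixed fraction of the interval (2) then requires exponentially many programs.

The fixed formula also bounds the two-stage problem. Call $x$ *feasible* if $\gamma(b_{\max},x)<\infty$.

**COROLLARY 1.** *Assume (A) with $c=b$, and let $0<\delta<1$. There are $\exp[nR(\delta)+o(n)]$ right-hand sides $b_i$ and probabilities $w_i$, not depending on the problem, with the following property. If $\bar x$ minimizes $E\gamma(b,x)$ over feasible $x$, then*

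$$E\gamma(b,\bar x)\le\inf_{x\text{ feasible}}\sum_iw_i\gamma(b_i,x)\le E\gamma(b,\bar x)+\delta[\gamma(b_{\max},\bar x)-\gamma(Eb,\bar x)].$$

*No smaller exponent is possible.*

*Proof.* For each feasible $x$, the function $\gamma(\cdot,x)$ is finite, convex and nondecreasing on the box. Apply (3) to it, using the left inequality for every $x$ and the right inequality for $\bar x$. When there is no first stage the assertion reduces to (3), so Theorem 1 gives the last statement. ∎

Monotonicity can be dispensed with by using two rows for each variable.

**COROLLARY 2.** *Let $N_{\rm int}$ be the least number of function values with which a deterministic, possibly adaptive, algorithm integrates every convex $f:[0,1]^n\to[0,1]$ with error at most $\varepsilon$. For $0<\varepsilon<1/2$,*

$$\lim_{n\to\infty}n^{-1}\log N_{\rm int}=R_{\rm int}(2\varepsilon)\in(0,\infty).$$

*Here $R_{\rm int}(\delta)$ is the minimum of $\max\{I(\xi;\zeta),I(\zeta;\xi')\}$ over scalar triples in which $\xi$ and $\xi'$ are uniform on $[0,1]$ and*

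$$E[\xi'\mid\zeta]=\zeta,\qquad\xi-\delta\le(1-\delta)E[\zeta\mid\xi]\le\xi. \tag{14}$$

*Proof.* For $v$ in the cube let $b(v)$ have the blocks $(v_j,1-v_j)$. Take $v$ uniform, $c=b=b(v)$, and the box $[0,1]^{2n}$. Then (4) becomes (14), and the rate is finite and positive by Lemma 1.

For a test problem, apply an integration algorithm to $f(v)=1+\alpha(b(v))$ and add $\varepsilon-1$ to its output. This gives (9) with $\delta=2\varepsilon$, and hence the lower bound.

Conversely, given $f$, define

$$\alpha(b)=\inf\{\lambda f(v)+1-\lambda\mid b\le\lambda b(v)+(1-\lambda)b_{\max},\ 0\le\lambda\le1,\ v\in[0,1]^n\}.$$

This function is convex and nondecreasing, takes values in $[0,1]$, and equals 1 at $b_{\max}$. For $b=b(v')$ the constraint says that $v'=\lambda v+(1-\lambda)v''$ for some $v''$ in the cube. Convexity of $f$ therefore gives $\alpha(b(v'))=f(v')$. The points $b_i$ in (6) are all of this form, so $U$ can be computed from values of $f$. With $\delta=2\varepsilon$, the number $U-\varepsilon$ has error at most $\varepsilon$. ∎

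## EXAMPLE: UNIFORM DEMANDS

The example in [10] has one demand, uniform between 70 and 80. We take $m$ independent demands of this kind. After a change of scale, $d=1$ and $\sigma$ is uniform on $[0,1]$. We begin with the Edmundson–Madansky benchmark, for which $\tau$ is 0 or 1 with equal probabilities.

**THEOREM 2.** *For independent uniform demands and the vertex benchmark, $e^{R(\delta)}$ increases, as $\delta$ decreases to 0, to a number $\beta$ with*

$$1.40<\beta<1.50 .$$

*Moreover,*

$$R_1(\delta)=\log2-\frac{1-\sqrt\delta}2-\frac{1+\delta}2\log(1+\sqrt\delta)+\frac\delta4\log\delta, \tag{15}$$

*so that $e^{R_1(\delta)}\to2/\sqrt e=1.213\ldots$ as $\delta\to0$.*

*Proof.* By Lemma 1, $\beta=e^{R(0)}$. At $\delta=0$, equality of means forces $E[\zeta\mid\sigma]=\sigma$. With $H(z)=-z\log z-(1-z)\log(1-z)$, we have $I(\zeta;\tau)=\log2-EH(\zeta)$.

For the upper bound, let $k\zeta$ be binomial with parameters $k$ and $\sigma$. Then $k\zeta$ is uniform on $\{0,\dots,k\}$, and

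$$I(\sigma;\zeta)=\log(k+1)+E\log\binom k{k\zeta}-\frac k2 .$$

For $k=2$ the two informations are $\log3+\frac13\log2-1<0.330$ and $\frac23\log2<0.463$. For $k=3$ they are $\log4+\frac12\log3-\frac32<0.436$ and $\frac43\log2-\frac12\log3<0.375$. Mix these triples with weights $1/3$ and $2/3$. Both informations of the mixture are less than $0.405<\log1.5$.

For the lower bound, put $\Lambda(z)=\int_0^1s^{2z}(1-s)^{2-2z}ds$. Compare the conditional distribution of $\sigma$ given $\zeta=z$ with the density $s^{2z}(1-s)^{2-2z}/\Lambda(z)$. Nonnegativity of relative entropy gives

$$I(\sigma;\zeta)\ge2E[\zeta\log\sigma+(1-\zeta)\log(1-\sigma)]-E\log\Lambda(\zeta)=-1-E\log\Lambda(\zeta).$$

The function $\Lambda$ is log-convex and symmetric about $1/2$. Its values at $0,\frac14,\frac12$ are $\frac13,\frac\pi{16},\frac16$. Interpolating between them, and using $e^{H(z)}a^z\le1+a$ for $a>0$, we find

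$$\Lambda(z)e^{H(z)}\le\max\Big\{\tfrac13\big[1+(\tfrac{3\pi}{16})^4\big],\ 6(\tfrac\pi{16})^2\big[1+(\tfrac8{3\pi})^4\big]\Big\}<0.374 .$$

The sum of the two informations is thus at least $\log[2/(0.374e)]>2\log1.40$.

To prove (15), we may make $\sigma$ and $\tau$ conditionally independent given $\zeta$. Then $(\sigma,\tau,\tau)$ is admissible and $I(\sigma;\tau)\le I(\sigma;\zeta)$. Hence $R_1=\log2-\max EH(f)$, where $f=P\{\tau=1\mid\sigma\}$ is subject to $f\le\kappa\sigma$ and $Ef=1/2$.

The function $f^*=\min(\kappa\sigma,a)$ with $a=1/(1+\sqrt\delta)$ meets these conditions. Wherever $f^*<a$ we have $f\le f^*$. By concavity,

$$H(f)-H(f^*)\le H'(f^*)(f-f^*)\le H'(a)(f-f^*).$$

Taking expectations shows that $f^*$ is optimal. Therefore

$$R_1=\log2-(1-\delta)\int_0^aH(z)\,dz-\sqrt\delta\,H(a),$$

which on integration is (15). ∎

Thus, for any fixed $\delta>0$ and large $m$, a single formula with fewer than $1.5^m$ terms comes within $\delta\Delta$ of the $2^m$-term bound for every problem. With random right-hand sides and $\delta=0.1$, the exact base is $1.153\ldots$. We do not have a closed form for $\beta$.

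We turn finally to bounds that approach the true value.

**THEOREM 3.** *For independent uniform demands and $c=b$, let $t=\frac12(\log\kappa-\delta/2)$, where $0<\delta<1$. Then*

$$R(\delta)\ge\frac12\log\frac e{4\pi t}-\frac t6 . \tag{16}$$

*As $\delta\to0$ and $\varepsilon\to0$,*

$$e^{R(\delta)}\sim\sqrt{\frac e{\pi\delta}},\qquad e^{R_{\rm int}(2\varepsilon)}\sim\sqrt{\frac{2e}{\pi\varepsilon}} .$$

*Proof.* Let $L(x)=x-1-\log x\ge0$. In an admissible triple $0<\zeta\le1$ and $E\log\zeta\ge E\log\tau=-1$, so the expectations below are finite. From (4) and $\sigma\le1$,

$$EL\Big(\frac\tau\zeta\Big)+EL\Big(\frac\zeta{\kappa\sigma}\Big)=\log\kappa-E\,\frac{\kappa\sigma-E[\zeta\mid\sigma]}{\kappa\sigma}\le\log\kappa-\frac\delta2=2t .$$

One of the two terms on the left is therefore at most $t$. For $k>0$, Stirling's formula gives

$$\int e^{-kL(e^x)}dx=e^kk^{-k}\Gamma(k)\le\sqrt{2\pi/k}\;e^{1/(12k)}.$$

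Compare with the density proportional to this integrand, taking $k=1/(2t)$. It follows that either $\log\tau$ or $\log\sigma$ has conditional differential entropy, given $\zeta$, at most $\frac12\log(4\pi et)+t/6$. Each has unconditional differential entropy 1. This proves (16), and $t\sim\delta/4$.

For the matching upper bound, let $A$ and $B$ be lognormal with mean 1 and logarithmic variance $\frac12\log\kappa$, independent of each other and of $\sigma$. Put $W=\sigma A$ and $W'=\kappa WB$. The distribution function $F$ of $W'$ satisfies

$$F(x)\le xE[1/(\kappa AB)]=x.$$

Thus $\tau=F(W')$ is uniform and $\tau\le W'$. Since $\zeta=E[\tau\mid W]\le\kappa W$, the triple is admissible.

Its informations are at most $I(\sigma;W)$ and $I(W;W')$. Each of these is at most the differential entropy of $\log W'$, less $\frac12\log(\pi e\log\kappa)$. As $\delta\to0$, $\log W'$ tends to $\log\sigma$ in mean square. Lower semicontinuity of relative entropy with respect to a normal distribution shows that its differential entropy is at most $1+o(1)$. Hence $R(\delta)\le\frac12\log[e/(\pi\delta)]+o(1)$.

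It remains to prove that $R_{\rm int}(\delta)=R(\delta)+\log2+o(1)$. Given an admissible $(\sigma,\zeta,\tau)$, put $V=E[\zeta\mid\sigma]$, and let $\chi$ be an independent fair sign. Obtain $\chi'$ by reversing $\chi$ with probability $(\sigma-V)/[2(1-V)]$ when $V<\sigma$, and leaving it unchanged otherwise. Then $\chi'$ is fair and independent of the triple. Set

$$\xi=\tfrac12+\tfrac12\chi(1-\sigma),\qquad\tilde\zeta=\tfrac12+\tfrac12\chi'(1-\zeta),\qquad\xi'=\tfrac12+\tfrac12\chi'(1-\tau).$$

For $\chi=-1$ we have $E[\tilde\zeta\mid\xi]=\frac12\max(V,\sigma)\in[\xi,\kappa\xi]$, and the other case is symmetric. So (14) holds. Each information has increased by at most $\log2$, whence $R_{\rm int}\le R+\log2$.

Conversely, let $(\xi,\zeta,\xi')$ satisfy (14). Put $\sigma=2\min(\xi,1-\xi)$, $\tau=2\min(\xi',1-\xi')$ and $\zeta^*=E[\tau\mid\zeta]$. Since $\zeta^*\le2\min(\zeta,1-\zeta)$, the triple $(\sigma,\zeta^*,\tau)$ is admissible. The sign $\chi$ of $\xi-\frac12$ is independent of $\sigma$, so

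$$I(\xi;\zeta)\ge I(\sigma;\zeta^*)+I(\chi;\zeta),$$

and likewise for $\xi'$ and its sign. From (14),

$$E(\xi-\zeta)^2+E(\xi'-\zeta)^2=2E[\xi(\xi-\zeta)]\le2\delta .$$

The sign of $\zeta-\frac12$ therefore predicts both signs with an error probability that tends to zero with $\delta$, uniformly over triples. By Fano's inequality, each sign contributes $\log2-o(1)$. Hence $R_{\rm int}\ge R+\log2-o(1)$. ∎

For large $m$, (16) shows that a deterministic method needs more than $2.78^m$ programs to reduce the interval of Mangasarian and Rosen to one tenth of its length. To reduce it to one hundredth takes more than $9.25^m$.
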